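\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Err}{\mathcal{E}}
\renewcommand{\H}{\mathcal{H}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\HSIC}{HSIC}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Sharp Error Bounds for Nystr\"om $M$-HSIC\\ with Any Number of Components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Hilbert-Schmidt independence criterion (HSIC) measures the joint dependence of $M$ random variables, and the Nystr\"om $M$-HSIC estimator of Kalinke and Szab\'o approximates it from $n$ samples and $n'$ Nystr\"om points. The available error bound grows at least linearly in $M$, is vacuous for $M\ge\sqrt n$, and can require $n'$ to be exponential in $M$. We show that the error is governed by a different quantity: the largest eigenvalue $\kappa\in[1,M]$ of the nonlinear correlation matrix of the components. For kernels with unit diagonal and all $n'\le n$, the expected error is at most a universal constant times
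\[
\sqrt{\kappa/n}+\min\Big\{1/\sqrt{n'},\ \sqrt{\kappa\,\N_X(1/n')}\big/n'\Big\},
\]
where $\N_X$ is the effective dimension of the joint distribution. A version holds for all bounded kernels. We prove that this is the exact worst-case order of the error, with no logarithmic gap, and that no estimator improves the first term. In particular, the minimax rate of HSIC estimation over all distributions is $\min\{1,\sqrt{M/n}\}$, while under weak dependence the rate is $n^{-1/2}$ however large $M$ is.
\end{abstract}

\section{Introduction}

Kernel mean embeddings \citep{smola07} represent probability distributions as elements of a reproducing kernel Hilbert space (RKHS). The distance between the embedding of a joint distribution and that of the product of its marginals is the Hilbert-Schmidt independence criterion (HSIC; \citealp{gretton05}). It is defined for any number $M\ge2$ of components, and it characterizes their joint independence when the kernels are universal \citep{szabo18}. The case of many components arises in causal discovery, where $M$ is the number of nodes of the graph \citep{pfister18}.

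The classical estimator of HSIC takes time quadratic in the sample size $n$. \citet{zhang18} accelerated it for $M=2$. \citet{kalinke23} treated all $M\ge2$ by combining $M+1$ Nystr\"om mean embeddings \citep{chatalic22}, and proved that their estimator converges at rate $n^{-1/2}$ under spectral decay conditions. This rate is minimax optimal for translation-invariant kernels \citep{kalinke24} and on general topological spaces \citep{cribeiro26}. Cheaper approximations of a single embedding, or of the distance between two, have since been obtained by leverage score sampling \citep{chatalic23}, thinning \citep{carrell25} and fast summation \citep{choi26}.

These works leave open how the error depends on $M$; see Table~\ref{tab}. The lower bounds treat $M$ as a constant. The upper bound adds up the errors of the $M$ marginal embeddings, and it says nothing once $M\ge\sqrt n$. A breakdown at the same scale is reported by \citet{laumann26} for the calibration of a direct-product martingale statistic. For Nystr\"om $M$-HSIC, we show that there is no such barrier.

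\begin{table}[t]
\centering\small
\caption{Guarantees for Nystr\"om $M$-HSIC at constant confidence, up to universal constants. Here $\kappa\le M$ is defined in \eqref{eq:kappa}, and effective dimensions $\N$ are evaluated at $1/n'$. Logarithms are omitted from the first Nystr\"om term; that row also requires \eqref{eq:burnin}.}
\label{tab}
\begin{tabular}{llll}
\toprule
Result & Kernels & Sampling term & Nystr\"om term\\
\midrule
\citet{kalinke23} & bounded & $M\sqrt{\log(M)/n}$ & $\big(M+\sqrt{\N_X}+\sum_m\sqrt{\N_{X_m}}\big)/n'$\\[2pt]
Theorem~\ref{thm:main} & bounded & $\sqrt{\kappa/n}$ & $\min\{n',\N_X+\sum_m\N_{X_m}\}^{1/2}/n'$\\[2pt]
Theorems~\ref{thm:main}, \ref{thm:exact} (tight) & unit diagonal & $\sqrt{\kappa/n}$ & $\min\{n',\kappa\N_X\}^{1/2}/n'$\\
\bottomrule
\end{tabular}
\end{table}

Our \textbf{contributions} are the following.
\begin{enumerate}
\item We prove an error bound for the unmodified Nystr\"om $M$-HSIC estimator in which the factor $M$ becomes $\sqrt\kappa$ (Theorem~\ref{thm:main}). The parameter $\kappa$ is at most $M$, equals $1$ for pairwise independent components, and stays bounded for uniformly mixing Markov chains. The bound holds for every $n'\le n$ and has no logarithms of $n$, $n'$ or $M$. For kernels with unit diagonal it needs no information on the spectra of the marginals.
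\item We determine the minimax rate of HSIC estimation over $\{\kappa\le q\}$ at confidence $1-\delta$. It is $\min\{1,\sqrt{q\log(1/\delta)/n}\}$ for all $2\le q\le M$ (Theorem~\ref{thm:minimax}).
\item We show that the Nystr\"om term is sharp as well (Theorem~\ref{thm:exact}). This gives the number of Nystr\"om points that is necessary and sufficient for the estimator to reach the minimax rate (Corollary~\ref{cor}).
\end{enumerate}

Section~\ref{sec:not} fixes notation, and Section~\ref{sec:existing} recalls the estimators and the earlier bound. Section~\ref{sec:results} states our results, and Section~\ref{sec:examples} applies them to several dependence structures. Proofs are in the appendix.

\section{Notations}\label{sec:not}

Let $M\ge2$ and $[M]=\{1,\dots,M\}$. The random variable $X=(X_m)_{m=1}^M$ takes values in a product $\X=\times_{m=1}^M\X_m$ of measurable spaces and has law $\P$. Each $\X_m$ carries a bounded measurable kernel $k_m$ with separable RKHS $\H_m$ and feature map $\phi_m(x_m)=k_m(\cdot,x_m)$. The kernel $k=\otimes_mk_m$ has RKHS $\otimes_m\H_m$ and feature map $\phi(x)=\otimes_m\phi_m(x_m)$. Recall that $\ip{\otimes_mu_m,\otimes_mv_m}=\prod_m\ip{u_m,v_m}$.

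We assume throughout that $k_m(x_m,x_m)\le1$. This loses no generality, as dividing each $k_m$ by $a_m^2$ divides HSIC and its estimators by $\prod_ma_m$. The kernels are called \emph{normalized} if $k_m(x_m,x_m)=1$ for all $m$ and $x_m$. Every nonzero translation-invariant kernel is normalized after rescaling. Put
\[
\mu=\E\phi(X),\qquad \mu_m=\E\phi_m(X_m),\qquad \nu=\otimes_{m}\mu_m,\qquad \HSIC_k(\P)=\|\mu-\nu\|.
\]
The covariance operators are $C_X=\E[\phi(X)\otimes\phi(X)]$ and $C_{X_m}=\E[\phi_m(X_m)\otimes\phi_m(X_m)]$. For $Y\in\{X,X_1,\dots,X_M\}$, the effective dimension is $\N_Y(\lambda)=\tr\big(C_Y(C_Y+\lambda I)^{-1}\big)$. It is nonincreasing in $\lambda>0$, and $\lambda\N_Y(\lambda)$ is nondecreasing. For an orthogonal projection $\Pi$ we write $\Pi^\perp=I-\Pi$. The relation $a\asymp b$ means that $a/b$ lies between two positive universal constants.

Let $\kappa=\kappa(\P)$ be the smallest number in $[1,\infty)$ such that
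\begin{equation}\label{eq:kappa}
\Var\Big(\sum_{m\in[M]}f_m(X_m)\Big)\le\kappa\sum_{m\in[M]}\Var\big(f_m(X_m)\big)
\end{equation}
for all bounded measurable $f_m:\X_m\to\R$. This is the largest eigenvalue of the nonlinear correlation matrix \citep{guo19}; a close relative is the spectral independence constant of \citet{anari20}. It depends only on the laws of the pairs $(X_m,X_l)$. By the Cauchy-Schwarz inequality, $\kappa\le q$ if at most $q\ge1$ components are nonconstant. In particular, $\kappa\le M$.

\section{Existing HSIC Estimators}\label{sec:existing}

\subsection{Classical HSIC Estimator (V-HSIC)}

Let $x^1,\dots,x^n$ be an i.i.d.\ sample from $\P$ with empirical measure $\hat\P_n$. Set $\hat\mu=\frac1n\sum_i\phi(x^i)$, $\hat\mu_m=\frac1n\sum_i\phi_m(x^i_m)$ and $\hat\nu=\otimes_m\hat\mu_m$. The V-statistic estimator is $\HSIC_k(\hat\P_n)=\|\hat\mu-\hat\nu\|$, which costs $O(Mn^2)$. Its error is at most the \emph{sampling error}
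\[
S=\|\hat\mu-\mu\|+\|\hat\nu-\nu\|.
\]

\subsection{Nystr\"om $M$-HSIC}

Draw $n'\le n$ Nystr\"om points $\tilde x^1,\dots,\tilde x^{n'}$ from the sample, uniformly with replacement. Let $\Pi$ and $\Pi_m$ be the orthogonal projections onto the spans of $(\phi(\tilde x^i))_i$ and $(\phi_m(\tilde x_m^i))_i$, and let $\Pi_\otimes=\otimes_m\Pi_m$. \citet{kalinke23} replace each empirical embedding by its best approximation in the corresponding span:
\[
\HSIC_{k,\mathrm N}(\hat\P_n)=\|\Pi\hat\mu-\otimes_m\Pi_m\hat\mu_m\|=\|\Pi\hat\mu-\Pi_\otimes\hat\nu\|.
\]
This costs $O(Mn'^3+Mn'n)$. We study its error
\[
\Err=\big|\HSIC_k(\P)-\HSIC_{k,\mathrm N}(\hat\P_n)\big|\in[0,2].
\]

Their main result (Proposition~4.1) reads as follows. Let the $\X_m$ be locally compact and second-countable, $\delta\in(0,1)$, $\delta'=\delta/(M+1)$, $\Lambda=\log(n'/\delta')$, and
\[
\varepsilon_Y=2\sqrt{\frac{2\log(6/\delta')}{n}}+\frac{4\sqrt3\log(12/\delta')}{n'}+\frac{12\sqrt{3\Lambda\log(12/\delta')}}{n'}\sqrt{\N_Y\Big(\frac{12\Lambda}{n'}\Big)}.
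\]
Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:old}
\Err\le\varepsilon_X+\prod_{m\in[M]}(1+\varepsilon_{X_m})-1,
\end{equation}
provided that
\begin{equation}\label{eq:burnin}
n'\ge\Lambda\max_{m\in[M]}\big\{67,\ 12\|C_X\|_{\mathrm{op}}^{-1},\ 12\|C_{X_m}\|_{\mathrm{op}}^{-1}\big\}.
\end{equation}

\section{Proposed Error Bounds}\label{sec:results}

Define the \emph{projection error} $R=\|\Pi^\perp\mu\|+\|\Pi_\otimes^\perp\nu\|$. Since projections are contractions, the triangle inequality gives
\begin{equation}\label{eq:decomp}
\big|\HSIC_{k,\mathrm N}(\hat\P_n)-\|\Pi\mu-\Pi_\otimes\nu\|\big|\le S,\qquad\text{and hence}\qquad \Err\le S+R.
\end{equation}

We begin with $S$. The bound \eqref{eq:old} passes through the tensor product one factor at a time, using only the norms of the marginal errors. To first order, however, errors perpendicular to the factors contribute mutually orthogonal terms, and errors parallel to the factors enter through a single signed sum. The next lemma keeps this structure beyond first order.

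\begin{lemma}[Linear control of errors on tensor products]\label{lem:prop}
Let $u_m\in\H_m$ satisfy $b_m:=\|u_m\|^2\le1$ for $m\in[M]$, and let $\tau\in(0,1/2]$. Let $j\in\{0,\dots,M\}$ be the largest index with $B:=\prod_{m\le j}b_m\ge4\tau^2$. For $h=(h_m)_{m=1}^M\in\oplus_m\H_m$ and $h_{M+1}:=0$, define the linear map
\[
L_\tau h=\Big(\sqrt B\sum_{m\le j}\frac{\ip{h_m,u_m}}{b_m},\ \big(\sqrt{B/b_m}\,h_m\big)_{m\le j},\ h_{j+1}\Big)
\]
with values in the corresponding Hilbert direct sum. If $\|u_m+h_m\|\le1$ for all $m$ and $\|L_\tau h\|\le\tau$, then
\[
\|\otimes_m(u_m+h_m)-\otimes_mu_m\|\le8\tau.
\]
\end{lemma}

As $L_\tau$ is linear, all $M$ marginals can be handled by one concentration inequality.

\begin{lemma}[Sampling error]\label{lem:S}
For every $\tau>0$,
\[
\Pr(S>9\tau)\le\min\Big\{\frac{4\kappa}{n\tau^2},\ 2\exp\Big(-\frac{n\tau^2}{8\kappa+2M\tau}\Big)\Big\}.
\]
Consequently, $\E S\le36\sqrt{\kappa/n}$.
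\end{lemma}

To bound $R$, let $\D$ be either of the functions
\begin{equation}\label{eq:D}
\begin{aligned}
\D(\lambda)&=\N_X(\lambda)+\textstyle\sum_{m\in[M]}\N_{X_m}(\lambda)&&\text{(for arbitrary kernels)},\\
\D(\lambda)&=4\kappa\,\N_X(\lambda)&&\text{(for normalized kernels)},
\end{aligned}
\end{equation}
and put
\[
\rho(s)=\min\Big\{\frac1{\sqrt s},\ \frac{\sqrt{\D(1/s)}}{s}\Big\},\qquad s>0.
\]
The second choice rests on the following observation. If some coordinate of a point is poorly approximated by the Nystr\"om points, then so is the point as a whole, and \eqref{eq:kappa} limits how many coordinates tend to be poorly approximated together.

\begin{lemma}[Projection error]\label{lem:R}
For any set of Nystr\"om points, $R\le2\rho(1)$. If $s$ is a positive integer and the projections are built from at least $2s-1$ i.i.d.\ draws from $\P$, then $\E R^2\le4\rho(s)^2$.
\end{lemma}

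These lemmas lead to our main result.

\begin{theorem}[Sharp error bound for Nystr\"om $M$-HSIC]\label{thm:main}
For all $\P$, all $M\ge2$ and all $1\le n'\le n$,
\begin{equation}\label{eq:mean}
\E\,\Err\le36\sqrt{\frac\kappa n}+19\,\rho(n').
\end{equation}
Moreover, for $\delta\in(0,1)$ and $t=\log(4/\delta)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:tail}
\Err\le26\min\Big\{\sqrt{\frac{\kappa}{n\delta}},\ \sqrt{\frac{\kappa t}{n}}+\frac{Mt}{n},\ 1\Big\}+106\,\rho\Big(\frac{n'}{t}\Big).
\end{equation}
Both bounds hold for the error of V-HSIC with the terms in $\rho$ removed.
\end{theorem}

\begin{remark}~
\begin{itemize}
\item \textbf{Comparison with \eqref{eq:old}.} The right-hand side of \eqref{eq:old} is at least $\varepsilon_X+\sum_m\varepsilon_{X_m}$. Under \eqref{eq:burnin} we have $\Lambda\ge t$, so by the monotonicity of $\lambda\N_Y(\lambda)$ it is at least
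\[
2M\sqrt{\frac{2t}{n}}+\frac{6t}{n'}\Big(\sqrt{\N_X(t/n')}+\sum_{m\in[M]}\sqrt{\N_{X_m}(t/n')}\Big).
\]
The first term of \eqref{eq:tail} is at most $52\sqrt{Mt/n}$. With the first choice in \eqref{eq:D}, its second term has the root of a sum in place of the sum of roots. Thus \eqref{eq:tail} implies \eqref{eq:old} up to a universal constant, and it gains a factor of order $\sqrt M$ in the sampling term even when $\kappa=M$.
\item \textbf{Consistency.} For all bounded kernels, $\E\Err\le36\sqrt{\kappa/n}+19/\sqrt{n'}$. The estimator is therefore consistent whenever $\kappa=o(n)$ and $n'\to\infty$, even if $M$, $\P$ and the kernels vary with $n$. In contrast, \eqref{eq:old} can tend to zero only if $M=o(\min\{\sqrt n,n'\})$.
\end{itemize}
\end{remark}

The next result shows that no estimator avoids the factor $\sqrt\kappa$. Let $\mathcal P_q=\{\P:\kappa(\P)\le q\}$, so that $\mathcal P_M$ contains all distributions on $\X$.

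\begin{theorem}[Minimax rate of HSIC estimation]\label{thm:minimax}
Let $2\le q\le M$ be integers, $n\ge1$, $\delta\in(0,1/8]$, and $\psi=\min\{1,\sqrt{q\log(1/\delta)/n}\}$.
\begin{enumerate}
\item[(i)] Suppose that the kernels are normalized and that, for some $\theta>0$, each $\X_m$ contains points $x_m,y_m$ with $0\le k_m(x_m,y_m)\le1-\theta$. Then every possibly randomized estimator $\hat H$ based on $n$ samples satisfies
\[
\sup_{\P\in\mathcal P_q}\Pr\Big(|\hat H-\HSIC_k(\P)|\ge\frac{\theta^2\psi}{420}\Big)\ge\delta.
\]
The supremum may be restricted to distributions supported on at most two points.
\item[(ii)] For arbitrary kernels, there is an estimator whose error is at most a universal constant times $\psi$ with probability at least $1-\delta$, for every $\P\in\mathcal P_q$. If $n\ge9\log(1/\delta)$, it can be taken to be a median of Nystr\"om $M$-HSIC estimates.
\end{enumerate}
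\end{theorem}

Gaussian, Laplace and Mat\'ern kernels of any bandwidth satisfy the assumption of (i) with $\theta=1/2$. For these kernels, HSIC can be estimated consistently, uniformly over all distributions, if and only if $M=o(n)$.

Finally, the Nystr\"om term cannot be improved either.

\begin{theorem}[Exact worst-case error of Nystr\"om $M$-HSIC]\label{thm:exact}
Let $2\le q\le M$ and $1\le n'\le n$ be integers, and let $D\ge2$. Then
\[
\sup\E\,\Err\ \asymp\ \min\Big\{1,\sqrt{\frac qn}\Big\}+\min\Big\{\frac1{\sqrt{n'}},\frac{\sqrt{qD}}{n'}\Big\},
\]
where the supremum is over all spaces, normalized kernels and distributions with $\kappa\le q$ and $\N_X(1/n')\le D$. The same holds if the spaces are required to be finite and the kernels universal.
\end{theorem}

\begin{corollary}[Number of Nystr\"om points]\label{cor}
Let $\gamma\in(0,1]$ and let $2\le q\le\min\{M,n\}$ be an integer. Over all normalized kernels and distributions with $\kappa\le q$ and $\N_X(\lambda)\le2\lambda^{-\gamma}$ for $\lambda\in(0,1]$,
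\[
\sup\E\,\Err\asymp\sqrt{q/n}+\min\big\{n'^{-1/2},\ \sqrt q\,n'^{\gamma/2-1}\big\}.
\]
Hence order $\min\{n^{1/(2-\gamma)},\,n/q\}$ Nystr\"om points are necessary and sufficient for the estimator to attain the rate $\sqrt{q/n}$.
\end{corollary}

\begin{remark}~
\begin{itemize}
\item \textbf{Earlier requirement.} \citet{kalinke23} take $n'=n^{1/(2-\gamma)}\log(n/\delta)$ and assume the decay condition for all $M+1$ effective dimensions.
\item \textbf{Scope.} Theorem~\ref{thm:minimax}(i) holds for each admissible choice of kernels and all estimators. Theorem~\ref{thm:exact} concerns one estimator and the worst kernel; we do not know whether the factor $\sqrt\kappa$ in the Nystr\"om term is needed for Gaussian kernels. We also do not claim that the dependence of \eqref{eq:tail} on $\delta$ is optimal in every regime.
\end{itemize}
\end{remark}

\section{Examples}\label{sec:examples}

Let $\varrho_{ml}$ be the supremum of the correlation between a function of $X_m$ and a function of $X_l$, with $\varrho_{mm}=1$. Bounding each covariance in \eqref{eq:kappa} by $\varrho_{ml}(\Var f_m+\Var f_l)/2$ gives $\kappa\le\max_m\sum_l\varrho_{ml}$.

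\paragraph{Independent components.} Under the null hypothesis of an independence test, $\kappa=1$, so the statistic has expectation at most $36/\sqrt n+19\rho(n')$ for every $M$. Here $\|C_X\|_{\mathrm{op}}=\prod_m\|C_{X_m}\|_{\mathrm{op}}$. For identical components with a fixed value $\|C_{X_1}\|_{\mathrm{op}}<1$, condition \eqref{eq:burnin} confines the earlier guarantee to $M=O(\log n')$.

\paragraph{Local dependence.} If each component is pairwise independent of all but $\Delta$ others, then $\kappa\le\Delta+1$. If $(X_m)_m$ is a Markov chain with $\varrho_{m,m+1}\le\varrho<1$, composing conditional expectations gives $\varrho_{ml}\le\varrho^{|m-l|}$, and so $\kappa\le(1+\varrho)/(1-\varrho)$.

\paragraph{Gaussian vectors.} If $X$ is Gaussian with nondegenerate scalar components, $\kappa$ is the largest eigenvalue of its ordinary correlation matrix \citep{guo19}.

\medskip
In each example the sampling term is uniform over kernels, so the bandwidths may grow with $M$ to keep $k$ from degenerating. The effective dimension $\N_X$ can itself grow with $M$, but $\rho(n')$ never exceeds $1/\sqrt{n'}$.

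\appendix
\section{Appendix}

\subsection{External Theorems and Lemmas}

\begin{theorem}[Bernstein's inequality in Hilbert spaces; a consequence of {\citealp[Theorem~3.4]{pinelis94}}]\label{thm:bern}
Let $\Xi_1,\dots,\Xi_n$ be i.i.d.\ centered random elements of a separable Hilbert space with $\|\Xi_1\|\le b$ and $\E\|\Xi_1\|^2\le\sigma^2$. For $\tau>0$,
\[
\Pr\Big(\Big\|\frac1n\sum_{i\in[n]}\Xi_i\Big\|\ge\tau\Big)\le2\exp\Big(-\frac{n\tau^2}{2\sigma^2+2b\tau/3}\Big).
\]
\end{theorem}

\begin{lemma}[Le Cam's inequality; {\citealp[Lemma~2.3]{tsybakov09}}]\label{lem:lecam}
The two error probabilities of any possibly randomized test between probability measures $P$ and $Q$ sum to at least $\int\min(\mathrm dP,\mathrm dQ)\ge\frac12\big(\int\sqrt{\mathrm dP\,\mathrm dQ}\big)^2$.
\end{lemma}

\subsection{Proofs}

We use twice that, for $b_1,\dots,b_j\in[0,1]$,
\begin{equation}\label{eq:one}
\sum_{m\le j}(1-b_m)\prod_{l\le j,\ l\ne m}b_l\le1.
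\end{equation}
The left-hand side is the probability of exactly one failure in independent trials with success probabilities $b_m$.

\subsubsection{Proof of Lemma~\ref{lem:prop}}

Put $v_m=u_m+h_m$, $U=\otimes_{m\le j}u_m$ and $V=\otimes_{m\le j}v_m$, with $U=V=1$ if $j=0$. For $m\le j$ we have $b_m\ge B>0$. Set
\[
z_m=\frac{\ip{h_m,u_m}}{b_m},\qquad w_m=\frac{\|h_m\|^2}{b_m},\qquad Z=\sum_{m\le j}z_m,\qquad W=\sum_{m\le j}w_m.
\]
The hypothesis states that $B(Z^2+W)+\|h_{j+1}\|^2\le\tau^2$. As $B\ge4\tau^2$, it follows that $|Z|\le1/2$ and $W\le1/4$. By the Cauchy-Schwarz inequality, $z_m^2\le w_m\le1/4$. The inequalities $1+x\le e^x$ for $x\in\R$ and $1+z\ge e^{z-z^2}$ for $|z|\le1/2$ yield
\[
\|V\|^2=B\prod_{m\le j}(1+2z_m+w_m)\le Be^{2Z+W},\qquad \ip{U,V}=B\prod_{m\le j}(1+z_m)\ge Be^{Z-W},
\]
where all factors are nonnegative. Since $\|U\|^2=B$,
\begin{align*}
\|V-U\|^2&\le B\big(e^{2Z+W}-2e^{Z-W}+1\big)\\
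&=B\big[(e^Z-1)^2+e^{2Z}(e^W-1)+2e^Z(1-e^{-W})\big]\\
&\le B\big[eZ^2+(e^{5/4}+2e^{1/2})W\big]\le7B(Z^2+W)\le7\tau^2.
\end{align*}
This proves the claim if $j=M$. Otherwise, the maximality of $j$ gives $\|\otimes_mu_m\|\le\|U\|\|u_{j+1}\|<2\tau$. As all factors have norm at most $1$,
\[
\|\otimes_mv_m\|\le\|V\|\|v_{j+1}\|\le\|V-U\|+\|U\|\|u_{j+1}\|+\|h_{j+1}\|\le(\sqrt7+3)\tau.
\]
The sum of these two norms is at most $(\sqrt7+5)\tau\le8\tau$.\qed

\subsubsection{Proof of Lemma~\ref{lem:S}}

Since $S\le4$, we may assume $\tau\le1/2$. Let $L_\tau$ be the deterministic map of Lemma~\ref{lem:prop} for $u_m=\mu_m$. Put $\xi_m=\phi_m(X_m)-\mu_m$ and
\[
\Xi=\big(\phi(X)-\mu,\ L_\tau(\xi_m)_{m=1}^M\big).
\]
This vector is centered, and its sample average is $\bar\Xi=\big(\hat\mu-\mu,\ L_\tau(\hat\mu_m-\mu_m)_{m=1}^M\big)$. As $\|\hat\mu_m\|\le1$, Lemma~\ref{lem:prop} shows that $\|\bar\Xi\|\le\tau$ implies $S\le9\tau$.

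We have $\E\|\xi_m\|^2\le1-b_m$, and hence $\Var\ip{\xi_m,\mu_m}\le b_m(1-b_m)$. Applying \eqref{eq:kappa} to the scalar coordinate of $\Xi$, and then \eqref{eq:one}, gives
\[
\E\|\Xi\|^2\le1+(\kappa+1)\,B\sum_{m\le j}\frac{1-b_m}{b_m}+1\le\kappa+3\le4\kappa.
\]
Chebyshev's inequality now gives the first tail bound. Next, $\|\xi_m\|\le2$ for all $m$ and $B\le b_m$ for $m\le j$, so $\|\Xi\|^2\le4+4M^2+4M\le9M^2$. Theorem~\ref{thm:bern} with $b=3M$ and $\sigma^2=4\kappa$ gives the second tail bound. Finally,
\[
\E S\le9\int_0^\infty\min\Big\{1,\frac{4\kappa}{n\tau^2}\Big\}\,\mathrm d\tau=36\sqrt{\kappa/n}.
\]
This completes the proof.\qed

\subsubsection{Proof of Lemma~\ref{lem:R}}

\textbf{The deterministic bound.} We have $R^2\le2(\|\mu\|^2+\|\mu_1\|^2)\le2(\tr C_X+\tr C_{X_1})\le4$. All eigenvalues of $C_Y$ are at most $1$, so $\tr C_Y\le2\N_Y(1)$. Hence $R^2\le4\D(1)$ for the first choice of $\D$. For normalized kernels, $\tr C_X=1$, so the second choice has $\D(1)\ge2$ and $\rho(1)=1$. In both cases $R\le2\rho(1)$.

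\medskip\noindent\textbf{Step 1: reduction to residuals.} Adding Nystr\"om points cannot increase $R$, so assume that there are exactly $2s-1$. Condition on the first $s-1$ of them, and let $Q$ and $Q_m$ be the projections onto the spans of their joint and marginal features. With $\E_X$ denoting expectation over a fresh $X\sim\P$, put
\[
T=\E_X\|Q^\perp\phi(X)\|^2,\qquad T_m=\E_X\|Q_m^\perp\phi_m(X_m)\|^2,\qquad \Sigma=\sum_{m\in[M]}T_m.
\]
Let $\bar\phi$ be the average feature of the other $s$ points, and let $\E'$ be the expectation over these points. As in \citet{chatalic22}, we use that $\Pi^\perp\bar\phi=0$. The range of $\Pi$ contains that of $Q$, so
\[
\E'\|\Pi^\perp\mu\|^2\le\E'\|Q^\perp(\mu-\bar\phi)\|^2=\frac1s\E_X\|Q^\perp(\phi(X)-\mu)\|^2\le\frac Ts.
\]
Write $b_m=\|\mu_m\|^2$ and $d_m=\|\Pi_m^\perp\mu_m\|$. The same argument, together with $\E\|\phi_m(X_m)-\mu_m\|^2\le1-b_m$, gives $\E'd_m^2\le\min\{T_m,1-b_m\}/s$. By Pythagoras' theorem and telescoping,
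\[
\|\Pi_\otimes^\perp\nu\|^2=\prod_mb_m-\prod_m(b_m-d_m^2)\le\sum_md_m^2\prod_{l\ne m}b_l.
\]
By \eqref{eq:one}, $\E'\|\Pi_\otimes^\perp\nu\|^2\le\min\{1,\Sigma\}/s$. Therefore
\begin{equation}\label{eq:R2}
\E R^2\le\frac2s\,\E\big[T+\min\{1,\Sigma\}\big].
\end{equation}
As $T\le1$, this is at most $4/s$. It remains to bound it by $4\D(1/s)/s^2$.

\medskip\noindent\textbf{Step 2: residuals and effective dimension.} We use a leave-one-out argument familiar from leverage score sampling \citep{cohen15}. Let $\varphi_i=\phi(\tilde x^i)$ and $G_i=\sum_{l\le i}\varphi_l\otimes\varphi_l$. The operator $I+G_{s-1}$ is the identity on the range of $Q^\perp$, and $I+G_s\preceq2(I+G_{s-1})$. Thus $Q^\perp\preceq(I+G_{s-1})^{-1}\preceq2(I+G_s)^{-1}$. With $f(x)=x/(1+x)$, the exchangeability of $\varphi_1,\dots,\varphi_s$ gives
\[
\E T=\E\|Q^\perp\varphi_s\|^2\le2\,\E\ip{\varphi_s,(I+G_s)^{-1}\varphi_s}=\frac2s\,\E\tr f(G_s).
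\]
Let $(e_i)$ be an orthonormal eigenbasis of $C_X$ with eigenvalues $\lambda_i$. As $f$ is concave, two applications of Jensen's inequality give $\E\ip{e_i,f(G_s)e_i}\le f(\E\ip{e_i,G_se_i})=f(s\lambda_i)$. Summing over $i$, and arguing in the same way for the marginals, we obtain
\begin{equation}\label{eq:T}
\E T\le\frac2s\N_X(1/s),\qquad \E T_m\le\frac2s\N_{X_m}(1/s).
\end{equation}
With \eqref{eq:R2}, this proves the lemma for the first choice of $\D$.

\medskip\noindent\textbf{Step 3: normalized kernels.} Keep the first $s-1$ points fixed. Put $r_m=\|Q_m^\perp\phi_m(X_m)\|^2\in[0,1]$ and $F=\sum_mr_m$. The range of $Q$ is contained in that of $\otimes_mQ_m$, and all features have norm $1$. Hence
\[
\|Q^\perp\phi(X)\|^2\ge1-\prod_m(1-r_m)\ge1-e^{-F}\ge\frac F{1+F}.
\]
Each $r_m$ is a function of $X_m$ with mean $T_m$ and variance at most $T_m$. So $\E_XF=\Sigma$, and \eqref{eq:kappa} gives $\E_XF^2\le\kappa\Sigma+\Sigma^2$. By the Cauchy-Schwarz inequality,
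\[
\Sigma^2\le\E_X\Big[\frac F{1+F}\Big]\,\E_X[F(1+F)]\le T\,\Sigma\,(1+\kappa+\Sigma).
\]
It follows that $T\ge\Sigma/(1+\kappa+\Sigma)\ge\min\{1,\Sigma\}/(\kappa+2)$. Thus $T+\min\{1,\Sigma\}\le(\kappa+3)T\le4\kappa T$. Inserting this and \eqref{eq:T} into \eqref{eq:R2} proves the lemma for the second choice of $\D$.\qed

\subsubsection{Proof of Theorem~\ref{thm:main}}

The monotonicity properties of the effective dimension show that $\rho$ is nonincreasing and that
\begin{equation}\label{eq:scale}
\rho(s/c)\le c\,\rho(s)\qquad(c\ge1,\ s>0).
\end{equation}
Let $N$ be the number of distinct sample indices among the $n'$ draws. Conditionally on the indices, the corresponding $N$ points are i.i.d.\ with law $\P$. If $N<n'/4$, then at least $\lceil3n'/4\rceil$ draws repeat an index at a time when fewer than $n/4$ indices have been seen. Given the past, a draw does this with probability at most $1/4$. A union bound over the set of such draws gives
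\begin{equation}\label{eq:N}
\Pr(N<n'/4)\le2^{n'}4^{-3n'/4}=2^{-n'/2}.
\end{equation}

\noindent\textbf{Expectation.} On $\{N\ge n'/4\}$, apply Lemma~\ref{lem:R} conditionally with $s=\lceil N/2\rceil\ge n'/8$. On the complement, use $R\le2\rho(1)$. By \eqref{eq:scale} and \eqref{eq:N},
\[
\E R\le2\rho(n'/8)+2^{1-n'/2}\rho(1)\le\big(16+n'2^{1-n'/2}\big)\rho(n')\le19\rho(n').
\]
Together with \eqref{eq:decomp} and Lemma~\ref{lem:S}, this proves \eqref{eq:mean}.

\medskip\noindent\textbf{Tail of $S$.} Take $\tau=\min\{\sqrt{8\kappa/(n\delta)},\ \sqrt{8\kappa t/n}+2Mt/n\}$ in Lemma~\ref{lem:S}. Then $\Pr(S>9\tau)\le\delta/2$. Since $9\sqrt8\le26$ and $S\le4$, the first term of \eqref{eq:tail} bounds $S$ with probability at least $1-\delta/2$.

\medskip\noindent\textbf{Tail of $R$.} If $n'<8t$, then $R\le2\rho(1)\le16\rho(8)\le16\rho(n'/t)$ surely. Otherwise, the probability in \eqref{eq:N} is at most $e^{-t}=\delta/4$. Condition on indices with $N\ge n'/4$, and form $g=\lceil t\rceil\le2t$ disjoint blocks of $\lfloor N/g\rfloor\ge1$ distinct indices. Let
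\[
s=\big\lceil\lfloor N/g\rfloor/2\big\rceil\ge\frac{N}{4g}\ge\frac{n'}{32t}.
\]
By Lemma~\ref{lem:R} and Markov's inequality, the projection error of a single block exceeds $2\sqrt e\,\rho(s)$ with probability at most $1/e$. The blocks are independent, and $R$ is at most the smallest of their projection errors. Hence, with conditional probability at least $1-e^{-g}\ge1-\delta/4$,
\[
R\le2\sqrt e\,\rho(s)\le64\sqrt e\,\rho(n'/t)\le106\,\rho(n'/t).
\]
A union bound and \eqref{eq:decomp} prove \eqref{eq:tail}. The error of V-HSIC is at most $S$, which gives the last assertion.\qed

\subsubsection{Proof of Theorem~\ref{thm:minimax}}

\textbf{Part (i).} Let $x=(x_1,\dots,x_M)$ and $y=(y_1,\dots,y_q,x_{q+1},\dots,x_M)$. Let $\P_p$ put mass $1-p$ on $x$ and mass $p$ on $y$. At most $q$ components are nonconstant, so $\P_p\in\mathcal P_q$. Write $H(p)=\HSIC_k(\P_p)$, so that $H(0)=0$.

We first bound $H$ from below at $p_*=1/(2q)$. Put $\theta_m=1-k_m(x_m,y_m)\in[\theta,1]$ and $f(p)=\prod_{m\le q}(1-p\theta_m)$. Pairing $\mu-\nu$ with the unit vector $\phi(x)$ and integrating by parts,
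\[
H(p)\ge(1-p)f(0)+pf(1)-f(p)=(1-p)\int_0^psf''(s)\,\mathrm ds+p\int_p^1(1-s)f''(s)\,\mathrm ds.
\]
On $[0,1]$ we have $f''(s)\ge q(q-1)\theta^2(1-s)^{q-2}\ge0$, and $(1-s)^{q-2}\ge1/2$ for $s\le p_*$. Hence
\[
H(p_*)\ge\frac34\cdot\frac1{8q^2}\cdot\frac{q(q-1)\theta^2}{2}\ge\frac{3\theta^2}{128}.
\]

Let $\ell=\log(1/(4\delta))$, which is at least $\frac13\log(1/\delta)$. Let $K=\lceil\sqrt{2n/(q\ell)}\rceil$, so that $K\le2\sqrt6/\psi$. The angle $\alpha=\arcsin\sqrt{p_*}$ satisfies $\alpha\le\tan\alpha=(2q-1)^{-1/2}\le q^{-1/2}$. Therefore $\beta=\alpha/K$ satisfies $\beta^2\le\min\{1/2,\ell/(2n)\}$. The points $p_i=\sin^2(i\beta)$, $0\le i\le K$, run from $0$ to $p_*$, so for some $i<K$,
\[
H(p_{i+1})-H(p_i)\ge\frac{3\theta^2}{128K}\ge2\cdot\frac{\theta^2\psi}{420}.
\]
The Hellinger affinity of $\P_{p_i}$ and $\P_{p_{i+1}}$ is $\cos\beta$, and that of their $n$-fold products is $\cos^n\beta$. Moreover, $\cos^2\beta\ge1-\beta^2\ge e^{-2\beta^2}$. By Lemma~\ref{lem:lecam}, the error probabilities of any test between the products sum to at least $\frac12e^{-\ell}=2\delta$. Apply this to the test that selects the hypothesis whose HSIC is closer to $\hat H$. It errs only if $\hat H$ has error at least $\theta^2\psi/420$, which proves (i).

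\medskip\noindent\textbf{Part (ii).} If $n<9\log(1/\delta)$, then $\psi\ge1/3$ and the estimate $0$ suffices. Otherwise we use the standard median device \citep{nemirovsky83}. Let $g$ be the smallest odd integer with $g\ge8\log(1/\delta)$; then $g\le9\log(1/\delta)\le n$. Compute Nystr\"om $M$-HSIC independently on $g$ disjoint subsamples of size $n_0=\lfloor n/g\rfloor\ge n/(2g)$, each with $\lceil n_0/q\rceil$ Nystr\"om points. By \eqref{eq:mean} and Markov's inequality, each estimate has error at most $220\sqrt{q/n_0}$ with probability at least $3/4$. By Hoeffding's inequality, their median obeys the same bound with probability at least $1-e^{-g/8}\ge1-\delta$. Its error is also at most $2$, and the claim follows.\qed

\subsubsection{Proof of Theorem~\ref{thm:exact}}

Denote the supremum by $\mathcal R$, and put $a=\min\{1,\sqrt{q/n}\}$ and $b=\sqrt{\min\{n',qD\}}/n'$. By \eqref{eq:mean} and $\Err\le2$, we have $\mathcal R\le36a+38b$.

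Distributions on two points have $\N_X\le2$. Theorem~\ref{thm:minimax}(i), with $\delta=1/8$ and the universal kernel $\mathbf 1\{x=x'\}$ on $\{0,1\}$, thus gives $\mathcal R\ge c_0a$ for a universal $c_0>0$. We will show that
\begin{equation}\label{eq:goal}
\mathcal R\ge\frac b{440}-36\sqrt{\frac qn}.
\end{equation}
This suffices: if $q\ge n$, then $b\le1=a$, and if $q<n$, then $b\le440(1+36/c_0)\mathcal R$.

\medskip\noindent\textbf{Construction.} Let
\[
d=\min\{q,2n'\}\ge2,\qquad J=\min\big\{\lfloor D\rfloor-1,\lfloor2n'/d\rfloor\big\}\ge1,\qquad p=\frac1{4n'}.
\]
Since $\lfloor D\rfloor-1\ge D/3$ and $d\lfloor2n'/d\rfloor\ge n'$,
\begin{equation}\label{eq:dJ}
\tfrac13\min\{n',qD\}\le dJ\le2n'.
\end{equation}
Let the label $Y\in\{0,\dots,J\}$ have probabilities $\pi_0=1-Jp$ and $\pi_y=p$ for $y\in[J]$. Put $c=\pi_0^{d-1}$, so that $1\ge c\ge1-dJp\ge1/2$. Independently of $Y$, draw signs $\sigma_1,\sigma_2$ with
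\[
\Pr(\sigma_1=s_1,\sigma_2=s_2)=\frac14\Big(1+\frac{s_1+s_2}2+\frac{c\,s_1s_2}4\Big),\qquad s_1,s_2\in\{\pm1\}.
\]
These probabilities are nonnegative, and they give $\E\sigma_1=\E\sigma_2=1/2$ and $\E\sigma_1\sigma_2=c/4$. Set $\sigma_m=1$ for $3\le m\le d$.

For $m\le d$, let $X_m=(\sigma_m,Y)$, and use the normalized kernel with feature map $(\sigma,y)\mapsto\sigma e_y$, where $e_0,\dots,e_J$ are orthonormal. For $m>d$, let $\X_m$ be a single point with $k_m=1$. Then $\kappa\le d\le q$. As $\phi(X)=\pm e_Y^{\otimes d}$, the nonzero eigenvalues of $C_X$ are $\pi_0,\dots,\pi_J$. Hence $\N_X(1/n')<J+1\le D$.

\medskip\noindent\textbf{The value of HSIC.} We have
\[
4\mu=c\sum_{y=0}^J\pi_ye_y^{\otimes d},\qquad 4\nu=\Big(\sum_{y=0}^J\pi_ye_y\Big)^{\otimes d}.
\]
Expand $4(\nu-\mu)$ in the basis $e_{y_1}\otimes\dots\otimes e_{y_d}$. The coefficient at $(0,\dots,0)$ is zero, by the choice of $c$. At $(y,\dots,y)$ with $y\in[J]$ it is $p^d-cp\in[-p,p]$. At every nonconstant tuple it is $\prod_m\pi_{y_m}$. Since $\pi_0^2+Jp^2\le1$, the value $H=\HSIC_k(\P)$ satisfies
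\begin{equation}\label{eq:H}
0<16H^2\le Jp^2+(\pi_0^2+Jp^2)^d-\pi_0^{2d}\le2dJp^2.
\end{equation}

\noindent\textbf{The loss from projecting.} Call a label \emph{seen} if it occurs among the Nystr\"om points. The projection $\Pi_\otimes$ keeps the tuples all of whose labels are seen, and $\Pi$ keeps the constant tuples among these. In particular, $\Pi\mu=\Pi_\otimes\mu$. So $H_0:=\|\Pi\mu-\Pi_\otimes\nu\|$ satisfies
\[
H^2-H_0^2=\|\Pi_\otimes^\perp(\mu-\nu)\|^2\ge0.
\]
An unseen label $y\in[J]$ removes the $d$ tuples with one entry $y$ and all other entries $0$. Each of these has coefficient $cp\ge p/2$ in $4(\nu-\mu)$. Every Nystr\"om point has law $\P$, so $y$ is unseen with probability at least $1-n'p=3/4$. By \eqref{eq:H} and \eqref{eq:dJ},
\[
\E(H-H_0)\ge\frac{\E(H^2-H_0^2)}{2H}\ge\frac{3dJp^2/256}{p\sqrt{dJ/2}}=\frac{3\sqrt2}{1024}\cdot\frac{\sqrt{dJ}}{n'}\ge\frac b{440}.
\]
By \eqref{eq:decomp}, $\Err\ge H-H_0-S$. Lemma~\ref{lem:S} now gives \eqref{eq:goal}.

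\medskip\noindent\textbf{Universal kernels.} For $\eta\in(0,1)$, replace the feature $\sigma e_y$ by $(\sigma\sqrt{1-\eta^2},\eta)\otimes e_y\in\R^2\otimes\R^{J+1}$. These unit vectors are linearly independent, so the kernel is normalized and universal on its finite domain.

Fix one of the finitely many outcomes of the sample and the Nystr\"om points, and let $\eta\to0$. In $\hat\mu$, and in each $\hat\mu_m$ with $m\le d$, the terms with unseen labels are orthogonal to the span of the Nystr\"om features. The terms with seen labels are within $O(\eta)$ of this span, because features with the same label agree up to a sign and $O(\eta)$. Each projected embedding therefore converges to its value at $\eta=0$, and so does the estimator. The same is true of $\HSIC_k(\P)$ and $\N_X(1/n')$. Thus $\N_X(1/n')\le D$ for small $\eta$, and \eqref{eq:goal} also holds for the restricted supremum.\qed

\subsubsection{Proof of Corollary~\ref{cor}}

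The upper bound follows from \eqref{eq:mean}. For the lower bound, use the two constructions in the proof of Theorem~\ref{thm:exact}, without the final perturbation and with $D=1+n'^\gamma$. For $\lambda\in(0,1]$, the two-point distributions satisfy $\N_X(\lambda)\le2\le2\lambda^{-\gamma}$. The second construction has $J\le n'^\gamma$, and so
\[
\N_X(\lambda)\le1+J\min\{1,p/\lambda\}\le1+(n'p/\lambda)^\gamma\le2\lambda^{-\gamma}.
\]
Both belong to the class considered, which proves the stated order. The second term of that order is $O(\sqrt{q/n})$ if and only if $n'=\Omega(\min\{n/q,\,n^{1/(2-\gamma)}\})$.\qed

\end{document}
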